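# Complete Reduction Rules for All Duplicate-Free Process Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Process trees describe block-structured workflow nets, and many different trees express the same language. Ideally, reduction rules bring all of them to one normal form. For the existing rules, this has been claimed only for a class of trees that excludes duplicate activities, loops with skippable redo parts or concurrent bodies, and several uses of interleaving. In this paper, we remove every restriction but the first. We add fourteen rules and prove that the extended set is correct, confluent and terminating in polynomially many steps on all process trees, and complete for all trees without duplicate activities. Language equivalence of such trees is therefore decidable in polynomial time. The remaining restriction is necessary for efficient reduction unless P = NP: equivalence is coNP-hard as soon as activities may occur twice.

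## 1 Introduction

Process discovery and model projection often return models that are larger than their behaviour requires. Reduction rules simplify such models without exploring their state spaces. Sufficiently strong rules also let us compare two models, by reducing both and checking whether the results coincide.

Leemans [1] studies eighteen rules for process trees against four requirements:

1. *Correctness*: no rule changes the language.
2. *Termination*: there is no infinite reduction sequence.
3. *Confluence*: the final tree does not depend on the order of the steps.
4. *Completeness* for a class: trees of the class with equal languages have equal normal forms.

The completeness statement of [1] concerns a class $C$ of *duplicate-free* trees, in which each activity labels at most one leaf. This class further imposes four conditions on interleaved nodes and two on loops, which exclude even the self-loop $↺(a,\tau)$. Enlarging the class is left as future work. We enlarge it to all duplicate-free trees.

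**Theorem 1.** *The rules of Section 4 are correct, terminating and confluent on all process trees, and every reduction sequence has polynomial length. Two duplicate-free process trees have the same language if and only if they have the same normal form. In particular, their language equivalence is decidable in polynomial time.*

**Theorem 2.** *Language equivalence is coNP-hard for process trees in which each activity labels at most two leaves. Hence, unless P = NP, no correct polynomial-time reduction procedure is complete for these trees.*

We also show that the eighteen rules alone, as printed in [1], are neither confluent nor complete for $C$. Our proofs do not use these two claims.

Section 2 discusses earlier work and Section 3 fixes notation. Section 4 defines the rules, and Section 5 motivates them and proves Theorem 1. Section 6 proves Theorem 2, and Section 7 concludes.

## 2 Related Work

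The closest work is [1], whose rules and completeness argument come from Leemans and Fahland [2]. That argument identifies a tree from finite abstractions of its language, following the Inductive Miner [3]. Benzin et al. [4] extend the rediscoverability argument of the Inductive Miner to self-loops on single activities. From [2,3] we take the strategy of reading off the root operator and the alphabets of its children from the language. Below an arbitrary loop, only the Kleene closure of a subtree may be visible, so we apply this strategy to the indecomposable traces of that closure.

Duplicate-free trees subsume the single-occurrence regular expressions with interleaving used in schema inference [5]. Without shuffle, single-occurrence expressions have small deterministic automata, which makes equivalence easy. With shuffle, Colazzo, Ghelli and Sartiani [6] decide inclusion in polynomial time, also allowing counting, if the star is applied only to choices between single symbols. Theorem 1 concerns equivalence and allows arbitrary nesting of loops and concurrency. For unrestricted expressions with shuffle, equivalence is EXPSPACE-complete [7].

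Removing repetition that an enclosing star already provides is the idea of Brüggemann-Klein's star normal form [8]; see also Gruber and Gulan [9]. Our repeated positions carry this idea over to all six process tree operators. Our hardness proof encodes paths that avoid forbidden pairs, a problem studied by Gabow, Maheshwari and Osterweil [10].

## 3 Preliminaries

A *process tree* is a leaf or a node $\oplus(M_1,\dots,M_n)$, where $n\ge1$, and $n\geq2$ for loops. A leaf is an activity $a$, with language $\{a\}$, or $\tau$, with language $\{\epsilon\}$. The language $\mathcal L$ of a node combines those of its children:

- $×$ takes their union, $→$ their concatenation, and $∧$ their shuffle;
- $↔$ takes their concatenations in all orders;
- $∨$ takes the shuffles of all non-empty sets of children;
- $↺(B,R_1,\dots,R_n)$ has the language $\mathcal L(B)(R\,\mathcal L(B))^*$. Here $B$ is the *body*, and the *redo language* $R$ is the union of the languages of the *redo children* $R_i$.

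We identify trees that differ only in the order of redo children or of the children of $×,↔,∧,∨$. We apply the operators to languages too, and write $A∧Z$ for $∧(A,Z)$.

For a language $L$, let $\Sigma(L)$ be the set of activities occurring in it, $L^?=L\cup\{\epsilon\}$ and $L|\Delta=L\cap\Delta^*$. The projection $\pi_\Delta$ erases all activities outside $\Delta$. A trace is *long* if its length is at least 2. We call $L$

- *nullable* if $\epsilon\in L$, and *strict* otherwise;
- *silent* if $L=\{\epsilon\}$, and *short* if it has no long trace;
- *flat* if $\Sigma(L)\subseteq L$;
- *closed* if $LL\subseteq L$;
- *universal* if $L=\Sigma(L)^*$, that is, if it is nullable, flat and closed.

A tree has one of these properties if its language has it after its activity leaves have been given distinct labels. This can be checked on the structure of the tree (Appendix A).

For trees, $M^?$ abbreviates $×(\tau,M)$ and $M^+$ abbreviates $↺(M,\tau)$. For $\Gamma=\{a_1,\dots,a_k\}$, the *flower* $\langle\Gamma\rangle$ is $×(a_1,\dots,a_k)^+$, or $a_1^+$ if $k=1$. Its language is $\Gamma^+$.

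## 4 Reduction Rules for Process Trees

In the rules, $M$ is any tree, $Q$ is nullable, $P$ is not silent, $S$ is short, $F$ is flat, $C$ is closed, $U$ is a flower, $a$ is an activity and $\ell$ is a leaf. Free-standing dots denote possibly empty lists. On a right-hand side, $↺(M)$ means $M$. Activity leaves are always treated as distinct, so no rule compares labels.

**Definition 1 (Existing Rules [1,2]).**

| Rule | Reduction |
|---|---|
| $\mathsf S$ | $\oplus(M)\Rightarrow M$ for $\oplus\ne ↺$ |
| $\mathsf A_\oplus$ | $\oplus(\dots_1,\oplus(\dots_2),\dots_3)\Rightarrow\oplus(\dots_1,\dots_2,\dots_3)$ for $\oplus\in\{×,→,∧,∨\}$ |
| $\mathsf A_{↺b}$ | $↺(↺(M,\dots_1),\dots_2)\Rightarrow ↺(M,\dots_1,\dots_2)$ |
| $\mathsf A_{↺r}$ | $↺(M,\dots_1,×(\dots_2))\Rightarrow ↺(M,\dots_1,\dots_2)$ |
| $\mathsf T_\oplus$ | delete a $\tau$ child that has a sibling, for $\oplus\in\{→,∧,↔\}$ |
| $\mathsf T_{↺br}$ | $↺(\tau,\tau)\Rightarrow\tau$ |
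| $\mathsf T_×$ | $×(\dots,Q,\tau)\Rightarrow ×(\dots,Q)$ |
| $\mathsf T_{↺r}$ | $↺(M,\dots,Q,\tau)\Rightarrow ↺(M,\dots,Q)$ |
| $\mathsf T_∨$ | $∨(\dots,M,\tau)\Rightarrow ∨(\dots,M)^?$ |
| $\mathsf T_{∨×}$ | $∨(\dots_1,×(\dots_2,M,\tau))\Rightarrow ∨(\dots_1,×(\dots_2,M))^?$ |
| $\mathsf T_{↺b}$ | $↺(\tau,\dots,P)\Rightarrow(×(\dots,P)^+)^?$ |
| $\mathsf C_↔$ | $↔(S_1,\dots,S_n)\Rightarrow ∧(S_1,\dots,S_n)$ |
| $\mathsf C_∨$ | $∧(\dots,Q_1,Q_2)\Rightarrow ∧(\dots,∨(Q_1,Q_2))$ |

**Definition 2 (Repeated Positions).** The root is not repeated. Any other position is *repeated* exactly in the following cases:

- it is a child of a repeated $×$;
- it is a child of a repeated $→$ or $↔$, and all its siblings are nullable;
- it is a child of a repeated $∧$, and all its siblings are nullable and flat;
- it is a child of a repeated $∨$, and all its siblings are flat;
- it is the body of a loop that is repeated or has a nullable redo child;
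- it is a redo child of a loop with a nullable body.

**Definition 3 (Repetition).** These rules apply at repeated positions only.

| Rule | Reduction |
|---|---|
| $\mathsf R_\tau$ | $↺(M,\dots,\tau)\Rightarrow ↺(M,\dots)$ |
| $\mathsf R_↺$ | $↺(Q,\dots)\Rightarrow ×(Q,\dots)$ |
| $\mathsf R_×$ | $\oplus(Q_1,\dots,Q_n)\Rightarrow ×(Q_1,\dots,Q_n)$ for $\oplus\in\{→,↔\}$, $n\ge2$ |
| $\mathsf R_∨$ | $∨(F_1,\dots,F_n)\Rightarrow ×(F_1,\dots,F_n)$ for $n\ge2$ |
| $\mathsf R_a$ | $∨(×(a,M,\dots),F_1,\dots,F_n)\Rightarrow ×(a,∨(×(M,\dots),F_1,\dots,F_n))$ for $n\ge1$ |

**Definition 4 (Closed Loops).** Let $H$ range over the contexts $H::=\square\mid ∧(H,U^?)\mid ∨(H,U)$, where $\square$ is the hole.

| Rule | Reduction |
|---|---|
| $\mathsf L_\tau$ | $↺(C,\dots,\tau)\Rightarrow ↺(C,\dots)$ |
| $\mathsf L_×$ | $↺(Q,\dots,P)\Rightarrow ×(Q,\dots,P)^+$ if the left-hand side is closed |
| $\mathsf L_?$ | $×(\tau,M,\dots)^+\Rightarrow(×(M,\dots)^+)^?$ |
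| $\mathsf L_\uparrow$ | $↺(H[↺(M,\dots_1,\tau)],\dots_2)\Rightarrow ↺(H[↺(M,\dots_1)],\dots_2,\tau)$ |

**Definition 5 (Flowers).** Let $K_0$ be one of the contexts $\square^?$, $∨(\square,\dots)^?$ and $∨(\square,Q,\dots)$. Let $K$ be $K_0$ or $∧(K_0,\dots)$.

| Rule | Reduction |
|---|---|
| $\mathsf F_m$ | $∨(\langle\Gamma\rangle,\langle\Delta\rangle,\dots)\Rightarrow ∨(\langle\Gamma\cup\Delta\rangle,\dots)$ |
| $\mathsf F_∧$ | $↺(K[U],\ell_1,\dots,\ell_n)\Rightarrow ∧(↺(K[\tau],\ell_1,\dots,\ell_n),U^?)$ |
| $\mathsf F_∨$ | $×(∨(U,M,\dots),a_1,\dots,a_n)^+\Rightarrow ∨(U,×(∨(M,\dots),a_1,\dots,a_n)^+)$ |
| $\mathsf F_{a∧}$ | $↺(∧(↺(M,a,\dots_1),U^?),\dots_2)\Rightarrow ↺(∧(↺(M,\dots_1),U^?),a,\dots_2)$ |
| $\mathsf F_{a∨}$ | $↺(∨(↺(Q,a,\dots_1),U),\dots_2)\Rightarrow ↺(∨(↺(Q,\dots_1),U),a,\dots_2)$ |

Rule $\mathsf F_∨$ includes the case $n=0$, in which the $×$ node is omitted on both sides.

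A tree to which no rule applies is *reduced*, or a *normal form*.

## 5 Motivation & Analysis

We first show which equivalences the new rules address, and then prove the four properties.

### 5.1 Motivation

*Repetition (Definition 3).* At a repeated position, a subtree with language $X$ contributes only through $X^+$. For example, $\mathsf R_\tau$ reduces $→(a^?,b^+)^+$ to $→(a^?,b)^+$, which is the duplicate-free pair left open in [1].

Such rules are needed even within $C$. The trees $↺(a^?,∨(b,c))$ and $↺(a^?,b,c)$ both satisfy the definition of $C$ in [1], and no existing rule applies to either. Yet both express the traces over $\{a,b,c\}$ without the infix $aa$. Rules $\mathsf R_∨$ and $\mathsf A_{↺r}$ reduce the first tree to the second.

*Closed Loops (Definition 4).* A closed language may leave a choice of which loop provides the repetition, and these rules settle that choice. They are also needed for confluence. From $↺(↺(\tau,a),b)$, the existing rules reach $(×(a,b)^+)^?$ if $\mathsf A_{↺b}$ is applied first, and $↺((a^+)^?,b)$ if $\mathsf T_{↺b}$ is applied first. No existing rule applies to either result, whereas $\mathsf L_×$ applies to the second.

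*Flowers (Definition 5).* An activity that may occur anywhere can be placed inside or outside a loop with short redo parts. For example, $↺(∧(a,(c^+)^?),b)$ and $∧(↺(a,b),(c^+)^?)$ have the same language. The rules move such flowers outwards. The last two rules apply loop associativity across a flower.

### 5.2 Analysis

Renaming activities, injectively or not, commutes with all six operators. The rules ignore labels, and they neither copy nor delete activity leaves. Thus, the reduction sequences of a tree are the images of those of a copy with distinct labels. *In this section we may therefore assume that all trees are duplicate-free.*

#### Correctness

**Lemma 1.** *No rule application changes the language of the tree.*

*Proof.* For Definition 1, this is immediate from the semantics. For languages $X,Y,Z$, a short language $S$, a flat language $F$ and sets of activities $\Gamma,\Delta$, we have

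$$↺(↺(X,Y),Z)=↺(X,Y\cup Z),\tag{1}$$

$$↺(X∧\Gamma^*,S)=↺(X,S)∧\Gamma^*,\tag{2}$$

$$∨(X,\Gamma^+)^+=∨(X^+,\Gamma^+),\tag{3}$$

$$∨(X\cup\Delta,F)^+=(\Delta\cup ∨(X,F))^+.\tag{4}$$

Identity (1) is $\mathsf A_{↺b}$, and implies $↺(X,Y^?)=↺(X,Y)^+=↺(X^+,Y)$. Identity (2) holds because each place where an activity can be inserted lies in or next to a trace of the body. Both sides of (3) equal $(X^+∧\Gamma^*)\cup\Gamma^+$. For (4), every trace of $\Delta∧F$ is a concatenation of single activities from $\Delta\cup F$.

Now (1)–(3) give $\mathsf L_\tau$, $\mathsf L_\uparrow$, $\mathsf F_{a∧}$ and $\mathsf F_{a∨}$, and (3) and (4) give $\mathsf F_∨$. Rule $\mathsf F_∧$ follows from (2) and $\mathcal L(K[\langle\Gamma\rangle])=\mathcal L(K[\tau])∧\Gamma^*$. Rules $\mathsf L_?$ and $\mathsf F_m$ are immediate.

In $\mathsf R_↺$, $\mathsf R_×$, $\mathsf R_∨$ and $\mathsf L_×$, the language of the left-hand side lies between $V$ and $V^+$, where $V$ is the union of the children's languages. This proves $\mathsf L_×$. Together with (1) and (4), it shows that the rules of Definition 3 preserve $X^+$, where $X$ is the language of the rewritten subtree.

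By induction towards the root, it remains to prove the following claim. If the language $X$ of a repeated child is replaced by $X^+$, then either the language $L$ of its parent is unchanged, or the parent is repeated and $L^+$ is unchanged.

For $×$ this is clear, and for a body it follows from (1). For a redo child, use empty executions of the body. For $→$ and $↔$, cut the trace between consecutive traces of $X$. Each piece lies in $L$, because the siblings are nullable. The same cuts work for $∧$ and $∨$, because $\mathcal L(F)^?$ is closed under taking infixes for every flat tree $F$ (Appendix A). ∎

#### Termination

We use four measures, ordered lexicographically:

- $\Lambda$ counts, for each activity leaf, 1 for each loop that has it in its body and 2 for each loop that has it in a redo child.
- $\Omega$ sums, over all pairs of leaves, the weight of their lowest common ancestor: 3 for $→$ and $↔$, 2 for $∧$, 1 for $∨$, and 0 for $×$ and $↺$.
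- $\Theta$ counts the pairs of a $\tau$ leaf and an ancestor labelled $∨$ or $↺$.
- $N$ counts nodes and leaves, with $↔$ nodes counted twice.

**Lemma 2.** *Every reduction sequence has length polynomial in the size $n$ of its first tree.*

*Proof.* Each rule lowers the measure in its row and raises no measure in an earlier row.

| Measure | Rules |
|---|---|
| $\Lambda$ | $\mathsf T_{↺b},\mathsf L_×,\mathsf F_∧,\mathsf F_∨,\mathsf F_{a∧},\mathsf F_{a∨}$ |
| $\Omega$ | $\mathsf T_∨,\mathsf C_∨,\mathsf R_×,\mathsf R_∨,\mathsf R_a,\mathsf F_m$ |
| $\Theta$ | $\mathsf T_{∨×},\mathsf R_\tau,\mathsf R_↺,\mathsf L_\tau,\mathsf L_?,\mathsf L_\uparrow$ |
| $N$ | all other rules |

For $\mathsf R_↺$, note that a nullable tree contains a $\tau$ leaf.

Initially $\Lambda\le2n^2$, so there are $O(n^2)$ steps from the first row. Only these steps add leaves, at most two each. Hence there are always $O(n^2)$ leaves and $\Omega=O(n^4)$, which allows $O(n^6)$ steps from the first two rows. Only those steps add $∨$ or $↺$ nodes, at most one each. Hence $\Theta=O(n^8)$, which allows $O(n^{14})$ steps from the first three rows. Each of them adds $O(1)$ to $N$, and every other step lowers $N$. ∎

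#### Confluence

We derive confluence from completeness, whose proof below does not depend on it.

**Lemma 3.** *The rules are confluent.*

*Proof.* By Lemma 2, every reduction sequence extends to a normal form. Two normal forms of one tree have the same language by Lemma 1, so they are equal by Corollary 1 below. ∎

#### Completeness

We prove two statements together: a reduced tree is determined by its language, and a reduced tree at a repeated position is determined, up to a skip, by the Kleene closure of its language. Lemmas 4 and 5 concern languages only. Lemmas 6 to 9 show how the structure of a reduced tree appears in its language, and Lemma 10 combines them.

*Modes and Products.* A *mode* is $\mu\in\{?,*\}$. We write $L\approx_\mu L'$ if $L^\mu=L'^\mu$. Note that $\approx_?$ implies $\approx_*$.

An *atom* of $L$ is a non-empty trace of $L^*$ that is not a concatenation of two non-empty traces of $L^*$. The atoms lie in $L$, generate $L^*$ and together contain every activity of $L$. The language $L$ is flat exactly if it has no long atom. Let $W_?(L)=L\setminus\{\epsilon\}$, and let $W_*(L)$ be the set of atoms. Then $L\approx_\mu L'$ holds exactly if $W_\mu(L)=W_\mu(L')$, and in that case

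$$W_\mu(L)\subseteq L'\subseteq L^\mu.\tag{5}$$

A *product* is a language $\oplus(L_1,\dots,L_n)$ with $\oplus\in\{→,↔,∧\}$ and $n\ge2$, whose *factors* $L_i$ have non-empty, pairwise disjoint alphabets $\Sigma_i$. We write $\pi_i$ for $\pi_{\Sigma_i}$. From now on, a *shuffle* means a product $A∧Z$.

**Lemma 4.** *Let $L=\oplus(L_1,\dots,L_n)$ be a product.*

*(a) Let $w\in L^*$ be such that $\pi_k(w)$ is an atom of $L_k$. If $L_k$ is strict, or $w$ begins and ends in $\Sigma_k$, then $w$ is an atom of $L$.*

*(b) If $\mu={?}$ or $L$ is strict, then concatenating one atom of each factor, in any order that $\oplus$ permits, gives a trace of $W_\mu(L)$.*

*(c) Suppose that $\mu={?}$, or that a factor other than $L_j$ is strict, or that $\oplus=∧$ and a factor other than $L_j$ is not flat. Then there are traces $x,y$ without activities of $\Sigma_j$ such that, for every $L'\approx_\mu L$,*
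$$L_j=\{v\in\Sigma_j^*\mid xvy\in L'\}.$$

*(d) A strict product and a nullable product are not equivalent in either mode.*

*Proof.* (a) A decomposition of $w$ would project to a decomposition of $\pi_k(w)$ into two non-empty traces of $L_k^*$. Part (b) follows.

(c) In the first two cases, form $x$ and $y$ from one atom of each factor before and after $L_j$, respectively. Otherwise all other factors are nullable. Then let $xy$ be a long atom of the non-flat factor, with $x,y\ne\epsilon$. In each case, $xvy\in L$ exactly if $v\in L_j$. Moreover, $xvy\in L^\mu$ implies $xvy\in W_\mu(L)$, by (a) if $\mu=*$. By (5), $L$ and $L'$ therefore agree on $xvy$.

(d) For a nullable product $L'$, the alphabet has a partition into non-empty sets $\Delta,\Delta'$ such that $L'^*$ is closed under $\pi_\Delta$ and $\pi_{\Delta'}$. Suppose that $L^*=L'^*$ and $L_k$ is strict. Take an activity $z\notin\Sigma_k$, say $z\in\Delta$. As $L^*$ has a non-empty trace over $\Delta'$, so has $L_k$. Extend the latter to a trace $w\in L$ that contains $z$. Then $\pi_\Delta(w)$ is a non-empty trace of $L^*$ without activities of $\Sigma_k$, which is impossible. ∎

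*Loop Languages.* A non-empty set $\Delta\subseteq\Sigma(W)$ is a *redo set* of $W$ if
$$W=D(RD)^*\quad\text{with }D\subseteq(\Sigma(W)\setminus\Delta)^+\text{ and }R\subseteq\Delta^+.$$
Then $W$ and $\Delta$ determine $D$ and $R$, and no trace of $W$ begins or ends in $\Delta$.

For nullable $X,Y$ with non-empty disjoint alphabets, the *free product* $X\circledast Y$ consists of the traces over these alphabets whose maximal $\Sigma(X)$-blocks lie in $X$ and whose maximal $\Sigma(Y)$-blocks lie in $Y$. It is closed if $X$ and $Y$ are.

**Lemma 5.**

*(a) Let $W_\mu(L)=D(RD)^*$ have the redo set $\Delta$, and let $L\approx_\mu A∧Z$. Then, up to exchanging $A$ and $Z$: $A$ is strict, $\Delta\subseteq\Sigma(A)$, $Z$ is universal and $R=\Delta$.*

*(b) Let $X\circledast Y\approx_?A∧Z$, where $X$ is not universal. Then $A∧Z$ is nullable and $Y$ is universal. Up to exchanging $A$ and $Z$, the language $Z$ is universal and $\Sigma(Z)\subseteq\Sigma(X)$.*

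*(c) $W_?(X\circledast Y)$ has no redo set.*

*Proof.* (a) Put $W=W_\mu(L)$ and $V=L^\mu\setminus\{\epsilon\}$. Then $V$ is $D(RD)^*$ or $D^+(RD^+)^*$, and $W\subseteq A∧Z\subseteq V^?$.

Let $\Sigma(A)$ meet $\Delta$. Take $u=u_1du_2\in A$, where $d$ is its first activity from $\Delta$, and a non-empty $z\in Z$. Since $uz,zu\in V$, neither $u$ nor $z$ begins or ends in $\Delta$. From $u_1dzu_2\in V$ we obtain $d\in R$ and a trace $g\in D$ over $\Sigma(A)$. In particular, $\epsilon\in Z$.

There is no $h\in D$ over $\Sigma(Z)$, since $hdh\in W$ would give $d\in A$ and $dz\in V$. If $\Sigma(Z)$ met $\Delta$, the previous paragraph with $A$ and $Z$ exchanged would produce such an $h$. So $\Delta\subseteq\Sigma(A)$. If $A$ were nullable, then $z\in V$ would produce one too. So $A$ is strict.

By Lemma 4(a), an atom of $A$ followed by any trace of $Z$ lies in $W$. As $WdW\subseteq W$, it follows that $Z$ is closed. Let $z_1cz_2\in Z$, with $c$ an activity. Since $gdgdg\in A$, we have $gz_1\,d\,gc\,d\,gz_2\in V$. Thus $gc\in D^+$, and projection gives $c\in Z^+=Z$. Hence $Z$ is universal.

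Finally, if $r_1r_2\in R$ with $r_1,r_2\ne\epsilon$, then $gr_1cr_2g\in V$. This gives $c\in D$, which we have excluded. So $R=\Delta$.

(b) Put $L=X\circledast Y$, and suppose that $A$ is strict. Projecting non-empty traces of $X$ and $Y$ shows that $A$ has non-empty traces over $\Sigma(X)$ and over $\Sigma(Y)$. Take a non-empty $z\in Z$, and append the one of these over the alphabet in which $z$ does not end. The result lies in $L$. Its prefix $z$ ends at a block boundary, so $z\in L$ and $\epsilon\in A$, a contradiction. By symmetry, both $A$ and $Z$ are nullable, and $L=A∧Z$.

The two bipartitions cut $\Sigma(L)$ into four cells. Each activity of a cell $\Phi$ occurs in $L|\Phi$: project a trace to $\Sigma(A)$ or $\Sigma(Z)$ and take a block. Call two cells *opposite* if both bipartitions separate them. For non-empty opposite cells $\Phi,\Psi$, restriction gives
$$(L|\Phi)∧(L|\Psi)=(L|\Phi)\circledast(L|\Psi).$$
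Fix a non-empty $v\in L|\Psi$. For $u,u'\in L|\Phi$, the trace $uvu'$ lies in the right-hand side, so $uu'\in L|\Phi$. For $u_1cu_2\in L|\Phi$, the trace $u_1vcvu_2$ lies in the left-hand side, as $L|\Psi$ is likewise closed. So $c\in L|\Phi$. Thus $L|\Phi$ and $L|\Psi$ are universal.

If exactly two or all four cells were non-empty, $X$ would therefore be universal. So exactly three are non-empty. Of the opposite pair among them, one is all of $\Sigma(X)$ or $\Sigma(Y)$, and necessarily the latter. The other is all of $\Sigma(A)$ or $\Sigma(Z)$.

(c) Suppose that $W_?(X\circledast Y)=D(RD)^*$. Take non-empty $x\in X$, $y\in Y$ and $r\in R$, where $r$ ends in $\Sigma(X)$, say. Then $xry$ lies in $X\circledast Y$, and hence so does $xr$. But $xr$ ends in the redo set. ∎

*The Shape of Reduced Trees.* We say *$?$-reduced* for reduced. A tree is *$*$-reduced* if no rule applies even when its root is declared repeated. Such a tree is also reduced. In a $\mu$-reduced tree, each child $T_j$ is $\mu_j$-reduced, where its *mode* $\mu_j$ is $*$ if its position is repeated and $?$ otherwise.

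A tree is *proper* if it is neither $\tau$ nor a $×$ with a $\tau$ child. The following facts are read off from the left-hand sides of the rules.

- **(N1)** The only silent reduced tree is $\tau$, since some rule applies to any node with only $\tau$ children. In a reduced tree, each node has at least two children. Below the root, $\tau$ occurs only as the sole nullable child of a $×$ or the sole nullable redo child of a loop.
- **(N2)** In a reduced tree, no $×,→,∧$ or $∨$ has a child with the same operator, no body is a loop, and no redo child is a $×$. A $∧$ has at most one nullable child, and a $↔$ has a child that is not short. The children of a $∨$ are proper, and at most one is a flower.
- **(N3)** At the root of a $*$-reduced tree, a $→$ or $↔$ has a strict child, a $∨$ has a non-flat child, and a loop has a strict body and no $\tau$ redo child.

A $\mu$-reduced loop with body $B$ and redo language $R$ has one of three types.

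- **Type I:** it is $B^+$. Then $\mu={?}$, and $B$ is $*$-reduced, proper ($\mathsf L_?$) and not closed ($\mathsf L_\tau$).
- **Type II:** $R$ is not silent and $B$ is strict. Then $W_\mu=D((R\setminus\{\epsilon\})D)^*$ has the redo set $\Sigma(R)$. Here $D=\mathcal L(B)^+$ if $\mu={?}$ and $R$ is nullable, and $D=W_\mu(\mathcal L(B))$ otherwise. For $\mu=*$, this holds because a trace can only be decomposed between two activities of the body.
- **Type III:** $R$ is not silent and $B$ is nullable. Then $\mu={?}$ and the loop is not closed ($\mathsf L_×$). So $B$ is not closed, $R$ is strict, and the language is $\mathcal L(B)\circledast R^*$.

It follows that a proper reduced tree with one activity is $a$ or $a^+$, and that a short reduced tree is a leaf or a $×$ of leaves.

The *core* of a $\mu$-reduced tree $T\ne\tau$ is $T$ itself if $T$ is proper. Otherwise, it is obtained by deleting the $\tau$ child of the root, and the root as well if only one child remains. The core is proper, $\mu$-reduced and $\approx_?$-equivalent to $T$. By (N1), $T$ is determined by its core and by whether $T$ is nullable.

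**Lemma 6.**

*(a) A flat $*$-reduced tree is a leaf or a $×$ of leaves.*

*(b) A proper reduced tree that is flat and closed is a flower.*

*(c) Let $T$ be a closed reduced loop, and obtain $T^-$ by deleting its $\tau$ redo child, if there is one, reading $↺(B)$ as $B$. Then $T^-$ is proper and $*$-reduced, $\mathcal L(T^-)^+=\mathcal L(T)$, and $T^-$ determines $T$.*

*Proof.* We use the characterisations of Appendix A.

(a) All children of a flat $→$, $↔$ or $∧$ root would be nullable, and all children of a flat $∨$ are flat. A flat loop has a nullable body or only silent redo children. Each of these contradicts (N2) or (N3). For $×$, use induction.

(b) The root is not a leaf, $×$, $→$ or $↔$, by closedness, and not $∧$, by flatness. The children of a $∨$ would all be flowers by induction, contradicting (N2). Type II loops are not flat and type III loops are not closed. So the tree is $B^+$, and (a) applies to $B$.

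(c) The language equation follows from (1). If $T$ has no $\tau$ redo child, then $T^-=T$ is closed. Otherwise $T^-$ is not closed, by $\mathsf L_\tau$ and (N1). We then recover $T$ by adding a $\tau$ redo child if $T^-$ is a loop, and as $(T^-)^+$ if it is not.

Type I needs nothing further, so let $T$ have type II. A rule applicable at the root of $T^-$ would apply to $T$ as well, and the redo children keep their mode. It remains to show that the body $B$ is $*$-reduced. If a redo child is nullable, this holds by Definition 2. Otherwise $B$ is closed and strict, and by $\mathsf L_\uparrow$ it does not have the form $H[↺(M,\dots,\tau)]$.

We show by induction that every reduced tree $C$ with these three properties is $*$-reduced. As $C$ is closed and proper, its root is $↺$, $∧$ or $∨$.

If $C$ is a loop, it has a strict body and no $\tau$ redo child, so Definition 3 does not apply at its root. Its body is $*$-reduced by the preceding case distinction and induction.

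Otherwise all children of $C$ are closed. Rule $\mathsf R_∨$ does not apply, by (b) and (N2), and $\mathsf R_a$ does not apply because a proper $×$ is not closed. If a child $C_j$ becomes repeated with the root, then (b) and (N2) give $C=∧(C_j,U^?)$ or $C=∨(C_j,U)$. So $C_j$ has the three properties, and induction applies. ∎

*Recognising the Root.* Let $T$ be $\mu$-reduced with children $T_j$. If its root $\oplus$ is $→$, $↔$ or $∧$, put $L_j=\mathcal L(T_j)$ and call $\oplus(L_1,\dots,L_n)$ the *product of $T$*. If the root is $∨$, put $L_j=\mathcal L(T_j)^?$ and take $∧(L_1,\dots,L_n)=\mathcal L(T)^?$ instead.

The product is nullable for $∨$. It is strict for $∧$, and for $→$ and $↔$ when $\mu=*$. By Definition 2, Lemma 4(c) applies to every child with $\mu_j={?}$. For the other children, we will use that $L_j\approx_*\pi_j(L')$ whenever $L'\approx_*\mathcal L(T)$.

The *precedence graph* of $W$ has an edge from $x$ to $y$ if $x$ occurs somewhere before $y$ in a trace of $W$. We call $W$ *alternating* if, for all its activities $x,y$, some trace has the subsequence $xyx$. Closed languages, free products and languages with a redo set are alternating.

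**Lemma 7.** *Let $T$ be proper and $\mu$-reduced, with at least two activities. Let $L=\mathcal L(T)$ and $W=W_\mu(L)$, and let $G$ be the precedence graph of $W$.*

*(a) If the root is $↺$, then $W$ is alternating. If it is $×$, $→$ or $↔$, then $W$ is not.*

*(b) If the root is $×$, the weak components of $G$ are the alphabets of the children. Otherwise $G$ is weakly connected.*

*(c) If $L\approx_\mu L'$ for a $→$-product $L'$, and $\mu={?}$ or $L'$ is strict, then the root is $→$.*

*(d) If the root is $↔$, then $L$ is not $\approx_\mu$-equivalent to a shuffle.*

*Proof.* (a) The first claim follows from the three loop types. For the second, take $x$ and $y$ from different children.

(b) We use induction. For $×$, the set $W$ is the union of the corresponding sets of the children, which are proper and not $×$ nodes. Part (a) and Lemma 4(b) cover every other case except $∨$ with $\mu=*$.

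In that case, Lemma 4(a) shows that atoms of children are atoms of $L$, and that inserting a trace of one child strictly inside a long atom of another gives an atom of $L$. This connects $G$ if two children are not flat. Otherwise, the only non-flat child $T_k$ is $*$-reduced, and it suffices that each component of its graph contains a long atom. If $T_k$ is not a $×$, there is only one component. If it is, none of its children is a leaf, by $\mathsf R_a$, so none is flat, by Lemma 6(a).

(c) By Lemma 4(b), $G$ is weakly but not strongly connected. This excludes $×$ by (b) and $↺$ by (a). By Lemma 4(b), it also excludes $↔$, $∧$ and, for $\mu={?}$, $∨$. For $\mu=*$, Lemma 4(d) excludes $∨$.

(d) Colour each activity by its child. In every trace of $W$, each colour is contiguous. We first find $w\in W$ that contains every colour, contains some colour twice, and has all its permutations that lie in $L^\mu$ in $W$. We build it from one non-empty trace per child, one of which is long. For $\mu={?}$, any such choice works.

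For $\mu=*$, suppose first that some strict child $T_k$ has a sibling that is not short. Then use a shortest trace $g$ of $T_k$ and a long trace of that sibling. Otherwise, the child $T_k$ that is not short is the only strict child. It is then $*$-reduced, so not flat by Lemma 6(a). Take an activity $c\in\Sigma_k\setminus L_k$ and use a shortest trace $g\in L_k$ containing $c$, which is long. In both cases, every permutation of $g$ in $L_k^*$ is an atom. Lemma 4(a) gives the required property of $w$.

Now let $L\approx_\mu A∧Z$. We find non-empty $u\in A$ and $v\in Z$ that together contain all events of $w$, and all of whose shuffles lie in $W$. If $w$ meets both alphabets, take its two projections. Otherwise, say, $w\in A$ and $\epsilon\in Z$, and we take $u=w$ and any non-empty $v\in Z$. This works for $\mu={?}$. For $\mu=*$, $A$ is strict by Lemma 4(d), and $w$ is an atom of $A\subseteq A∧Z$, so Lemma 4(a) applies.

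Among the events of $u$ and $v$, there are $p,q$ of one colour and $r$ of another. We may assume that they do not all lie in the same trace, since any event of the other trace can replace $q$ or $r$, depending on its colour. Some shuffle then places $r$ between $p$ and $q$, contradicting contiguity. ∎

*Shuffles.* The next lemma shows that a reduced tree cannot hide concurrency in a loop other than a flower. An activity $c$ is *free* in a language $V$ if $V=V_0∧\{c\}^*$ with $c\notin\Sigma(V_0)$. Equivalently, inserting or deleting $c$ never affects membership. This property passes to restrictions whose alphabet contains $c$, and to the sets $\{v\in\Sigma_j^*\mid xvy\in V\}$ with $c\in\Sigma_j$.

**Lemma 8.** *Let $T$ be proper and $\mu$-reduced, and let $L=\mathcal L(T)$.*

*(a) If $L$ is $\approx_\mu$-equivalent to a strict shuffle, then the root is $∧$.*

*(b) If $L$ is $\approx_\mu$-equivalent to a nullable shuffle, then the root is $∨$, or $T$ is a flower, or $\mu=*$ and $T$ is a $×$ with at most one non-leaf child.*

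*(c) Let the root be $∧$ or $∨$, and let $L\approx_\mu A∧Z$. A child that meets both $\Sigma(A)$ and $\Sigma(Z)$ is the nullable child of the $∧$, or the flower child of the $∨$. The product of $T$ is a shuffle $A_0∧Z_0$ with $\Sigma(A_0)=\Sigma(A)$.*

*(d) If an activity is free in $L^\mu$, then $T$ is a flower or a $∨$ with a flower child, or $\mu=*$ and $T$ is a leaf or a $×$.*

*(e) If an activity is free in $L^\mu\setminus\{\epsilon\}$, then $T=∧(K_0[U],\dots)$.*

*Proof.* We prove all parts together by induction on the size of $T$. Note that a nullable reduced tree has the form $K_0[U]$ if its core is a flower or a $∨$ with a flower child.

*Parts (a) and (b).* Let $L\approx_\mu A∧Z$. Lemma 4(d) settles the roots $∧$ and $∨$, and Lemma 7(d) excludes $↔$.

If the root is $→$ or $×$, the precedence graph is not strongly connected. By Lemma 4(b), $\mu=*$ and the shuffle is nullable. Lemma 4(d) then excludes $→$. For $×$, every non-leaf child has a long atom, by Lemma 6(a). It thus suffices to show that all long atoms of $A∧Z$ lie in one component. If $A$ and $Z$ are flat, there are none. Otherwise let $A$ be non-flat. Inserting traces of $Z$ into long atoms of $A$ shows that $\Sigma(Z)$ and all these atoms lie in one component. Every long atom of $A∧Z$ meets $\Sigma(Z)$ or is an atom of $A$, as required.

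Finally, let $T$ be a loop with body $B$ and redo language $R$. Assuming that $T$ is not a flower, we show that a rule applies.

*Type II.* By Lemma 5(a), $R$ is short, so all redo children are leaves. Moreover, we may assume that $A$ is strict, $Z$ is universal and $\Sigma(Z)\subseteq\Sigma(B)$. The language $L^\mu\setminus\{\epsilon\}$ is $A∧Z$ or, by (2), $A^+∧Z$, so the activities of $Z$ are free in it. Its restriction to $\Sigma(B)$ is $\mathcal L(B)^\nu\setminus\{\epsilon\}$, where $\nu$ is the mode of $B$. By (e) for $B$, rule $\mathsf F_∧$ applies.

*Type III.* Apply Lemma 5(b) to $L=\mathcal L(B)\circledast R^*$. First, $R^*$ is universal, so the redo children are flat, and hence leaves by Lemma 6(a). Second, an activity of $B$ is free in $L$, and hence in $\mathcal L(B)$. By (d) for the core of $B$, rule $\mathsf F_∧$ applies.

*Type I.* Here $\mathcal L(B)^*=(A∧Z)^?$. Thus $A$ and $Z$ are closed, and $\mathcal L(B)\approx_*A∧Z$. By (a) and (b) for $B$, there are two cases.

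- The root of $B$ is $∧$ or $∨$. Write its product as $A_0∧Z_0$ by (c). If $Z_0$ is strict or not flat, Lemma 4(c) gives $A_0=A$, and symmetrically for $Z_0=Z$. As $B$ is not closed, we may assume that $Z_0$ is nullable and flat. Then the closed language $Z\supseteq Z_0$ is universal. By Lemma 4(d), $A∧Z$ equals $\mathcal L(B)^*\setminus\{\epsilon\}$ for the root $∧$, and $\mathcal L(B)^*$ for the root $∨$. So $\mathsf F_∧$ applies by (e), or $\mathsf F_∨$ applies by (d).
- $B=×(M,a_1,\dots,a_n)$ with $n\ge1$. As $T$ is not a flower, $M$ is not a leaf, and hence not flat. Apply Lemma 5(b) to $L^?=\mathcal L(M)^*\circledast\{a_1,\dots,a_n\}^*$. An activity of $M$ is free in $L^?$, and hence in $\mathcal L(M)^*$. Since $M$ is $*$-reduced and not a $×$, part (d) shows that it is a $∨$ with a flower child. So $\mathsf F_∨$ applies.

*Part (c).* Let $T_j$ meet both alphabets. If $\mu_j={?}$, Lemma 4(c) shows that $L_j$ is itself a shuffle along this bipartition. If $\mu_j=*$, then $L_j\approx_*\pi_j(A)∧\pi_j(Z)$.

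Suppose that the root is $∧$ and $T_j$ is strict. Then the shuffle obtained is strict in both cases, since $A∧Z\subseteq L^+$ by Lemma 4(d). By (a), $T_j$ has root $∧$, contradicting (N2). If the root is $∨$, the shuffle obtained is nullable. By (b), (N2) and $\mathsf R_a$, the child $T_j$ is a flower.

The nullable child of a $∧$ and a flower child both have mode $?$. So each factor $L_j$ lies on one side or is a shuffle along the bipartition, which gives $A_0∧Z_0$.

*Part (d).* Let $c$ be free. If it is the only activity, then $T=c^+$, or $T=c$ and $\mu=*$. Otherwise $L^\mu$ is a nullable shuffle, and by (b) we need only consider the root $∨$. Let $c\in\Sigma_j$. If $\Sigma_j\ne\{c\}$, then $T_j$ is a flower by (c). If $\Sigma_j=\{c\}$, then $T_j$ is flat, so $\mu_j={?}$ by (N3). Lemma 4(c) gives $L_j=\{c\}^*$, so $T_j=c^+$.

*Part (e).* Let $c$ be free. Then $L^\mu\setminus\{\epsilon\}$ is a strict shuffle, so the root is $∧$. Let $c\in\Sigma_j$. If $T_j$ were strict, then $\Sigma_j\ne\{c\}$, since $c$ can be deleted from every trace. This contradicts (c). So $T_j$ is the nullable child, and $c$ is free in $L_j$ by Lemma 4(c). Now apply (d) to the core of $T_j$. ∎

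*Redo Parts.* Next, we show that a reduced loop cannot hide a redo part in its body.

**Lemma 9.** *Let $T$ be a $\mu$-reduced loop with body $B$ and redo language $R$, where $\mu=*$ or $T$ is not closed.*

*(a) If $T$ has type II, every redo set of $W_\mu(\mathcal L(T))$ is contained in $\Sigma(R)$.*

*(b) If $T$ has type III and $\mathcal L(T)=X\circledast Y$ with $Y$ closed, then $\Sigma(Y)\subseteq\Sigma(R)$.*

*Proof.* We use induction on $T$.

(a) By Lemmas 7(a) and 5(a), a proper $\mu$-reduced tree whose $W_\mu$ has a redo set has root $∧$ or $↺$.

Suppose that a redo set meets $\Sigma(B)$ in $\Delta\ne\emptyset$. By our assumption, $B$ has mode $\mu$, and $B$ is not closed if $\mu={?}$. Restricting the defining equation to $\Sigma(B)$ shows that $\Delta$ is a redo set of $W_\mu(\mathcal L(B))$. As $B$ is not a loop, its root is $∧$.

Apply Lemma 5(a) to the shuffle of a strict child $B_1$ with the other children. The latter side is universal, so $B=∧(B_1,U^?)$ by (N2) and Lemma 6(b). Also $\Delta\subseteq\Sigma(B_1)$, and restricting to $\Sigma(B_1)$ gives
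$$W_1:=W_\mu(\mathcal L(B_1))=D(\Delta D)^*$$
for some strict $D$ without activities of $\Delta$. The tree $B_1$ has mode $\mu$ and is not a $∧$, so it is a loop. It is strict, and not closed if $\mu={?}$, so it has type II. By induction, $\Delta\subseteq\Sigma(R_1)$, where $R_1$ is its redo language.

Let $c\in\Delta$ and $r_1cr_2\in R_1$. For $g\in W_1$, we have $gr_1cr_2g\in W_1$. The displayed equation gives $gr_1,r_2g\in W_1$. No trace of $W_1$ begins or ends in $\Sigma(R_1)$, so $r_1=r_2=\epsilon$. By Lemma 7(b), the redo child of $B_1$ containing $c$ is therefore the leaf $c$. Then $\mathsf F_{a∧}$ applies to $T$, a contradiction.

(b) By Lemmas 7(a) and 5(b,c), a proper reduced tree that is not closed and is $\approx_?$-equivalent to a free product is a $∨$ or a type III loop.

Suppose that $\Sigma(Y)$ meets $\Sigma(B)$. Restriction gives $\mathcal L(B)=X'\circledast Y'$ with $Y'$ closed. Here $\Sigma(X')\ne\emptyset$ and $X'$ is not closed, because $B$ is not closed. If the core of $B$ were a type III loop, it would be nullable and thus equal to $B$, contradicting (N2). So the core is a $∨$, and it has a child $B_1$ that is not closed.

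Apply Lemma 5(b) to the shuffle of $\mathcal L(B_1)^?$ with the other factors. With Lemma 6(b) and (N2), it shows that the core is $∨(B_1,U)$, that $Y'$ is universal, and that $\Sigma(Y')\subseteq\Sigma(B_1)$. Restriction gives $\mathcal L(B_1)^?=X''\circledast Y'$. So $B_1$ is a type III loop, and $B=∨(B_1,U)$. By induction, $\Sigma(Y')\subseteq\Sigma(R_1)$, where $R_1$ is the redo language of $B_1$.

Let $c\in\Sigma(Y')$. As $Y'$ is universal, whenever $r_1cr_2$ lies in $X''\circledast Y'$, so do $r_1$, $c$ and $r_2$. The restriction of this language to $\Sigma(R_1)$ is $R_1^*$, so $c$ occurs in no long atom of $R_1$. The redo child containing $c$ is $*$-reduced and not a $×$, so it is the leaf $c$ by Lemma 7(b). Then $\mathsf F_{a∨}$ applies to $T$, a contradiction. ∎

*Uniqueness.* We can now compare two trees from the root downwards.

**Lemma 10.** *Let $T,T'$ be proper and $\mu$-reduced, with languages $L\approx_\mu L'$. Then $T=T'$.*

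*Proof.* We use induction on the number of activities, treating $\mu=*$ before $\mu={?}$ for each number. With one activity, the only candidates are $a$ and $a^+$. They are not $\approx_?$-equivalent, and only $a$ is $*$-reduced. So assume that there are at least two activities, and put $W=W_\mu(L)=W_\mu(L')$.

*The roots agree.* If one root is $×$, $→$ or $∧$, then so is the other, by Lemmas 7(b), 7(c) and 8(a), respectively. If one is $∨$, the other tree is a $∨$ or a flower, by Lemma 8(b). A flower would force $\mu={?}$ and make both trees flowers, by Lemma 6(b). Lemma 7(a) separates the remaining roots $↔$ and $↺$.

*Root $×$.* By Lemma 7(b), the children have the same alphabets. Restrict $W$ to each of them and apply induction.

*Root $↺$.* If $\mu={?}$ and the trees are closed, then $T^-=T'^-$ by Lemma 6(c) and the case $\mu=*$. So $T=T'$. Otherwise, both have type II or both have type III, by Lemma 5(c). By Lemma 9, their redo languages $R,R'$ have the same alphabet.

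For type II, it follows that the bodies are $\approx_\mu$-equivalent and that $R\approx_?R'$. For type III, the bodies have equal languages and $R\approx_*R'$. In both cases no redo child is $\tau$. Hence the $×$ of the redo children, or the sole redo child, is proper and reduced in the respective mode. Apply induction to these trees and to the cores of the bodies.

For the four remaining roots, we first show that the children of $T$ and $T'$ have the same alphabets.

*Root $→$.* Write $L'=AZ$ by splitting $T'$ between two consecutive children, and suppose that a child $T_j$ meets both sides.

If $\mu_j={?}$, then in Lemma 4(c) the trace $x$ must lie over $\Sigma(A)$ and $y$ over $\Sigma(Z)$. So $L_j$ is itself a $→$-product. If $\mu_j=*$, then $T_j$ is strict and $L_j\approx_*\pi_j(A)\pi_j(Z)$, which is strict because $L'\subseteq L^+$.

In both cases the core of $T_j$ has root $→$, by Lemma 7(c). By (N1) and (N2), $T_j=M^?$ for a strict $→$ node $M$. We are then in the first case, and $L_j$ is a nullable product equivalent to the strict product of $M$. This contradicts Lemma 4(d). By symmetry the alphabets agree, and the precedence graph fixes their order.

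*Root $↔$.* Suppose that $x,y\in\Sigma_j$ lie in different children of $T'$, and take $z\notin\Sigma_j$. If $z$ lies in a third child of $T'$, Lemma 4(b) gives a trace of $W$ with the subsequence $xzy$, which $T$ forbids. So we may assume that $z$ and $x$ lie in the same child of $T'$.

By Lemma 4(b) for $T'$, some $w\in W$ has $y$ before $x$. Form a trace of $L$ from one atom of each child other than $T_j$, one of which contains $z$, followed by $\pi_j(w)$. This trace lies in $W$ if $\mu={?}$, or, by Lemma 4(a), if a sibling of $T_j$ is strict. Otherwise $T_j$ is the only strict child. A decomposition of $\pi_j(w)$ would then decompose $w$, so $\pi_j(w)$ is an atom and Lemma 4(a) applies again. The trace has the subsequence $zyx$, which $T'$ forbids. By symmetry, the alphabets agree.

*Root $∧$.* By Lemma 8(c), the alphabet of a strict child $T_j$ lies within one child $T'_i$. Every trace of $L'$ meets $\Sigma_j$, so $T'_i$ is strict. Its alphabet therefore lies within one child of $T$, and equals $\Sigma_j$. By symmetry, the strict children correspond. Any remaining activities form the single nullable child of each tree.

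*Root $∨$.* By Lemma 8(c), the alphabet of a non-flower child $T_j$ lies within one child $T'_i$. If $T'_i$ were a flower, all activities of $\Sigma_j$ would be free in $L'^?$. Then $T_j$ would be flat, so $\mu_j={?}$, and $L_j$ would be universal by Lemma 4(c). This contradicts Lemma 6(b). As for $∧$, the non-flower children therefore correspond, and any remaining activities form the single flower child of each tree.

*The children agree.* Number the children so that $\Sigma_j=\Sigma'_j$. We have $L_j^+=\pi_j(L^*\setminus\{\epsilon\})=(L'_j)^+$. Hence corresponding factors agree on nullability and flatness, and corresponding children have the same mode. If that mode is $?$, Lemma 4(c) gives $L_j\subseteq\pi_j(L')\subseteq L'_j$, and symmetry gives equality.

So $L_j\approx_{\mu_j}L'_j$ for all $j$, and by induction $T_j$ and $T'_j$ have the same core. Under a $∨$, they are their own cores. Under the other roots, they agree on nullability. Thus $T_j=T'_j$. ∎

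**Corollary 1.** *Reduced duplicate-free trees with the same language are equal.*

*Proof.* If the language is silent, both trees are $\tau$. Otherwise their cores are equal by Lemma 10, and the trees agree on nullability. ∎

Lemmas 1 to 3 and Corollary 1 establish the four properties. Applicable rules can be found in polynomial time, using Appendix A and one top-down pass for Definition 2. Two normal forms are compared by sorting the unordered children of each node. This proves Theorem 1.

## 6 Duplicate Activities

The other pairs left open in [1] involve duplicate activities. We now show that two occurrences per activity already make equivalence hard.

*Proof of Theorem 2.* Given a CNF formula with non-empty clauses, we construct two trees whose languages differ exactly if the formula is satisfiable.

*Options.* Create layers $1,\dots,m$: first one per variable, then one per clause. A variable layer has two *options*, one for each of its literals. A clause layer has one option for each literal of the clause. A variable option *clashes* with the clause options that carry the complementary literal. Each clause option thus clashes with exactly one variable option, which lies in an earlier layer. The formula is satisfiable exactly if one option per layer can be chosen without a clash.

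*Trees.* Use activities $s$ and $t$, and $u_o,v_o$ for each option $o$. Let $U_i$ and $V_i$ consist of the $u_o$ and the $v_o$ of layer $i$, and put $V_0=\{s\}$ and $U_{m+1}=\{t\}$. For an activity $x$, let $x^0$ and $x^1$ denote two copies of $↺(\tau,x)$. For $0\le i\le m$, let
$$J_i=×\big(∧(v^1:v\in V_i),\ ∧(u^0:u\in U_{i+1})\big).$$
For a variable option $o$ that clashes with $o_1,\dots,o_k$, let
$$E_o=×\big(v_o^0,\ ∧(u_o^1,\ ×(u_{o_1}^1,v_{o_1}^0),\dots,×(u_{o_k}^1,v_{o_k}^0))\big).$$
Let $T$ be the $∧$ of all $J_i$ and $E_o$, and let $T'=∧(T,s^0)$. Each activity labels at most two leaves of each tree, and $\mathcal L(T)\subseteq\mathcal L(T')$.

*Languages.* Two copies *conflict* if their lowest common ancestor is a $×$. Every copy has a language $\{x\}^*$, and only $×$ and $∧$ occur above the copies. So a trace $w$ is accepted exactly if we can select one copy of each of its activities without conflicts.

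Draw an edge from $x$ to $y$ if $x^1$ conflicts with $y^0$. The edges run

- from all of $V_i$ to all of $U_{i+1}$;
- from $u_o$ to $v_o$, for each option $o$;
- backwards from $u_{o'}$ to $v_o$, whenever a clause option $o'$ clashes with $o$.

The only other conflicts are between $v_o^0$ and $v_{o'}^0$ for clashing options. Hence $w\in\mathcal L(T')$ exactly if some map $f$ from the activities of $w$ to $\{0,1\}$ satisfies the following conditions on these activities:

1. $f(x)\le f(y)$ for every edge from $x$ to $y$;
2. $f(v_o)$ and $f(v_{o'})$ are not both 0 if $o$ and $o'$ clash;
3. $f(t)=0$, if $t$ occurs.

For $w\in\mathcal L(T)$, we additionally need $f(s)=1$, if $s$ occurs.

*Satisfiable formulas.* Choose options without a clash, and let $w$ consist of $s$, $t$ and the $u_o,v_o$ of the chosen options. The map $f=0$ shows that $w\in\mathcal L(T')$. The activities of $w$ form a path from $s$ to $t$, so $w\notin\mathcal L(T)$.

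*Different languages.* Let $w\in\mathcal L(T')\setminus\mathcal L(T)$, with map $f$. Then $s$ occurs in $w$. If $t$ were not reachable from $s$ through activities of $w$, setting $f$ to 1 on all activities so reachable would show that $w\in\mathcal L(T)$. So there is such a path, and $f$ is 0 along it. The only edges into later layers run from $V_i$ to $U_{i+1}$, so the path visits every $V_i$. By condition 2, the corresponding options do not clash, and the formula is satisfiable.

This proves coNP-hardness. A correct and complete polynomial-time reduction procedure would decide equivalence by comparing normal forms, and so imply P = NP. ∎

## 7 Conclusion

We extended the existing reduction rules for process trees with rules for repeated positions, closed loops and flowers. The resulting set is correct, terminating and confluent on all trees. It assigns one normal form to each language of a duplicate-free tree, however the six operators and silent steps are nested, and it finds this form in polynomial time. Unless P = NP, the same cannot be achieved when activities may occur twice.

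The normal forms are canonical but not always smallest, as $\mathsf T_{↺b}$ already shows for $↺(\tau,a)$. We have neither optimised the bound in Lemma 2 nor evaluated the rules experimentally. Exact minimisation, faster reduction strategies and language inclusion for duplicate-free trees are natural next questions.

## Appendix A. Functions: Is a Process Tree Flat or Closed

A tree is silent exactly if it has no activity leaf. Recursive functions for nullability and for the maximum trace length are given in the appendices of [1]. When all activity leaves are distinct, flatness and closedness satisfy the following recursions.

| Tree | Flat exactly if | Closed exactly if |
|---|---|---|
| $\tau$ | always | always |
| $a$ | always | never |
| $×$ | all children are flat | all children are closed, and at most one is not silent |
| $∨$ | all children are flat | all children are closed |
| $∧$ | all children are flat, and either all are nullable or at most one is not silent | all children are closed |
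| $→$, $↔$ | as for $∧$ | as for $×$ |
| $↺$ | all children are flat, and either the body is nullable or all redo children are silent | the body is closed or some redo child is nullable |

For flatness, a single activity must be produced by its own child, while every other mandatory part produces $\epsilon$.

For closedness, two non-silent children of a $×$, $→$ or $↔$ cannot alternate, so such a node is not closed. The entries for $∧$ and $∨$ follow by projecting to the children. The condition for loops is sufficient by (1). It is necessary because, if all redo children are strict, the language of the body is a restriction of the language of the loop.

Finally, if $F$ is flat, then $\mathcal L(F)^?$ contains all infixes of its traces. This follows by induction along the table, since unions, concatenations and shuffles of infix-closed languages are infix-closed. For a loop with a nullable body, an infix is again a trace of the loop, with truncated first and last parts and, where necessary, an empty body at either end. For a flat loop with only silent redo children, $\mathcal L(F)^?$ is universal.
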